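# Size versus Conservativeness in Robust Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear matrix inequality of order $n$ which depends affinely on $l$ uncertain parameters ranging over a ball, a box, or any product of Euclidean balls. Ben-Tal, El Ghaoui and Nemirovski approximated its robust counterpart by a semidefinite program of size $O(l)\,n$, with level of conservativeness at most $\sqrt l$. We ask what can be gained from a larger multiple of $n$. We show that every safe semidefinite approximation of size at most $sn$, formulated once for all data of the given dimensions, has worst-case level at least $\sqrt{l/\ln s}\,/\omega(l)$, provided $n\ge s^{\omega(l)}$. Here $\omega(l)=l^{o(1)}$. No symmetry assumption or complexity hypothesis is used. For $8(l+1)\le s\le 2^l$, the bound is attained up to a factor $l^{o(1)}$ by imposing the inequality at $s$ suitably chosen scenarios.

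## 1 Introduction

### 1.1 Approximations of linear size

We consider an uncertain semidefinite program (SDP) with robust counterpart

$$\max\ b^Ty\quad\text{subject to}\quad F_0(y)+\sum_{i=1}^l\delta_iF_i(y)\succeq0\ \text{ for every }\delta\in\mathcal D, \tag{1}$$

where the $F_i$ are affine maps into the space $\mathcal S^n$ of real symmetric matrices of order $n$. This problem is NP-hard, and in practice its constraint is replaced by a linear matrix inequality (LMI) which implies it. The usual ways of doing so include the following.

- *Matrix bounds.* Each block of the perturbation is dominated by additional matrix variables [4, 5].
- *Lagrange relaxation.* The perturbation is described by quadratic constraints, and these receive matrix multipliers [4].
- *Sums of squares.* Positivity is certified by matrix polynomials of a prescribed degree in $\delta$ [20].
- *Scenarios.* The inequality is imposed at the vertices of a polytope containing $\mathcal D$.

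Each method produces an LMI of order $sn$, where $s$ depends on the uncertainty but not on $n$. Ben-Tal, El Ghaoui and Nemirovski [4] introduced the *level of conservativeness* of such an approximation and achieved level at most $\sqrt l$ with $s\le2l+1$. They proposed to lower this level without an unreasonable increase in size.

We ask for the rate of exchange: *what is the least level of conservativeness attainable with size $sn$?* For large $n$ we determine it up to a factor $l^{o(1)}$. To this accuracy, no method does better than scenarios.

### 1.2 Problem definition

The perturbation consists of blocks $\delta^k\in\mathbf R^{l_k}$, with $l_1+\dots+l_N=l$, each bounded in Euclidean norm. The radii can be absorbed into the data, so we take

$$\mathcal D=\{\delta\in\mathbf R^l\mid \|\delta^k\|_2\le\sqrt{l_k},\ k=1,\dots,N\}.$$

Then

$$\{-1,1\}^l\subseteq\mathcal D\subseteq\{\delta\mid\|\delta\|_2\le\sqrt l\}. \tag{2}$$

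By *data of order $n$* we mean a tuple $F=(F_0,\dots,F_l)\in(\mathcal S^n)^{l+1}$, and we write $F(\delta)=F_0+\sum_i\delta_iF_i$. The robust feasible data form the cone

$$\mathcal R_n(\mathcal D)=\{F\mid F(\delta)\succeq0\text{ for every }\delta\in\mathcal D\}.$$

An *approximation of size $M$* is an affine map $\mathcal A(F,z)$ with values in $\mathcal S^M$, involving any number of additional variables $z$, such that

$$\mathcal X(\mathcal A):=\{F\mid \mathcal A(F,z)\succeq0\text{ for some }z\}\subseteq\mathcal R_n(\mathcal D).$$

Linear equations on $(F,z)$ may be added at no cost, and several LMIs count as one block-diagonal LMI. Substituting $F_i=F_i(y)$ gives a safe approximation of (1). The map $\mathcal A$ may depend on $n$ and $\mathcal D$ in any way, but the same map must serve for all data. Its *level of conservativeness* is

$$\lambda(\mathcal A)=\inf\{\kappa\ge1\mid\mathcal R_n(\kappa\mathcal D)\subseteq\mathcal X(\mathcal A)\}.$$

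This is the worst case, over all problems (1), of the level defined in [4].

Section 2 states the results and compares them with earlier work. Section 3 shows that an approximation of size $sn$ yields certificates of order $2s$, and gives a test for the existence of such certificates. Section 4 constructs data which fail the test, and section 5 discusses special cases. Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\operatorname{tr}$ is the trace $\operatorname{Tr}$ divided by the order of the matrix.

## 2 Quality of approximation

Our main result is the following.

**Theorem 2.1** *There is an absolute constant $C$ such that the following holds, with*

$$\omega(l)=\exp\big(C\sqrt{\ln l\,\ln\ln l}\,\big).$$

*Let $l\ge3$, $s\ge2$ and $n\ge s^{\omega(l)}$ be integers. For every block structure, every approximation $\mathcal A$ of size at most $sn$ satisfies*

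$$\lambda(\mathcal A)\ \ge\ \frac1{\omega(l)}\sqrt{\frac l{\ln s}}.$$

The proof occupies sections 3 and 4. A matching upper bound follows directly from a theorem of Barvinok.

**Theorem 2.2** *Let $8(l+1)\le s\le2^l$. For every $n$ there is an approximation by at most $s$ scenarios, hence of size at most $sn$, with level $O\big(\sqrt{l\ln l/\ln s}\big)$.*

**Proof.** By [3, Theorem 1.1], if $\tau^k\ge6\binom{l+k}k^{1/2}$, there is a polytope $P$ with at most $8\binom{l+k}k$ vertices such that $P\subseteq\mathcal D\subseteq\tau P$. Take

$$k=\lfloor\ln(s/8)/\ln(l+1)\rfloor,\qquad \tau=6\sqrt{e(l+k)/k}.$$

Then $1\le k\le l$, and there are at most $8(l+1)^k\le s$ vertices. Impose $F(\delta)\succeq0$ at the vertices of $\tau P$. Since $\mathcal D\subseteq\tau P\subseteq\tau\mathcal D$, this is an approximation with level at most $\tau$. ∎

**Corollary 2.1** *For $8(l+1)\le s\le2^l$ and $n\ge s^{\omega(l)}$, the least level of an approximation of size at most $sn$ is*

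$$l^{\,o(1)}\sqrt{l/\ln s},$$

*where $o(1)\to0$ as $l\to\infty$, uniformly in $s$, $n$ and the block structure.*

### 2.1 Comparison with earlier results

Sharp bounds were known for particular approximations. For the standard approximation of the box, the factor of order $\sqrt n$ from [5] is attained [12], and so is the factor $\sqrt l$ [17]. These results do not exclude a better approximation of similar size.

Dannemüller and Netzer [7] characterize the exact representations which are given by a single matrix formula for all $n$. Their factorizations are essentially the certificates of section 3. We assume no such formula, allow an approximation factor, and bound the order of the certificates from below.

Lower bounds on the size of arbitrary SDP relaxations of constraint satisfaction problems are due to Lee, Raghavendra and Steurer [14]. Kothari and Lin [13] and Pelleriti and Pokutta [18] recently obtained exponential bounds for constant approximation factors, and we use a lemma of [13]. Those bounds concern total size. In our examples the total size is at least $n$ for trivial reasons, and $n$ is much larger than $s$. We therefore have to remove the factor $n$ first, and then find instances whose gap is nearly $\sqrt l$.

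## 3 Certificates

We say that data $F$ of order $n_0$ have a *certificate of order $r$* if

$$F(x)=\sum_\alpha K_\alpha^TQ(x)K_\alpha\quad\text{for every }x\in\{-1,1\}^l, \tag{3}$$

where the $K_\alpha$ are finitely many constant $r\times n_0$ matrices, and $Q$ is any function whose values are positive semidefinite matrices of order $r$.

### 3.1 Removing the matrix order

**Theorem 3.1** *Let $\mathcal A$ be an approximation of size $M\le sn$ with $\mathcal R_n(\kappa\mathcal D)\subseteq\mathcal X(\mathcal A)$, and let $n\ge(4s+2)n_0$. Then every $F'\in\mathcal R_{n_0}(\kappa\mathcal D)$ has a certificate of order $2s$.*

The first step of the proof is the factorization argument of [10]. The second differentiates a factorization at a generic point, a device used by Scheiderer [19] and Fawzi [9].

**Proof.** $1^0$. Let $\mathcal Z$ be the affine space of pairs $(F,W)$ with $W=\mathcal A(F,z)$ for some admissible $z$. Let $\mathcal Z_+$ be its part where $W\succeq0$. Choose a point of $\mathcal Z_+$ at which $W$ has maximal rank. The range of this matrix contains the range of every $W$ occurring in $\mathcal Z_+$. Restricting to matrices supported on this range makes the constraint $W\succeq0$ strictly feasible.

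For $x\in\{-1,1\}^l$ and $v\in\mathbf R^n$, the minimum of $v^TF(x)v$ over $\mathcal Z_+$ is zero, by (2) and because $0\in\mathcal X(\mathcal A)$. Conic duality thus gives a matrix $G\in\mathbf R^{M\times M}$ such that

$$v^TF(x)v=\operatorname{Tr}(WGG^T)=\|W^{1/2}G\|_F^2\quad\text{for all }(F,W)\in\mathcal Z_+. \tag{4}$$

This condition on $(v,G)$ is semialgebraic. We may therefore choose $G=G_x(v)$ as a semialgebraic function of $v$, and such a function is differentiable on a dense open set [8]. Fix $v_0\ne0$ at which all $2^l$ functions $G_x$ are differentiable.

$2^0$. Let $V_{x,j}\in\mathbf R^{M\times n}$ be the Jacobian at $v_0$ of the $j$th column of $G_x$. Suppose that $(F,W)\in\mathcal Z_+$ and that $F_iv_0=0$ for $i=0,\dots,l$. By (4),

$$\|W^{1/2}G_x(v_0+tv)\|_F^2=t^2\,v^TF(x)v .$$

In particular $W^{1/2}G_x(v_0)=0$. Dividing by $t^2$ and letting $t\to0$, we obtain

$$F(x)=\sum_jV_{x,j}^TWV_{x,j}. \tag{5}$$

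$3^0$. Let $\mathcal V$ be the linear span of all the $V_{x,j}$. For a subspace $H\subseteq\mathbf R^n$, let $\mathcal VH$ be the span of the vectors $Vh$ with $V\in\mathcal V$ and $h\in H$.

Choose $v_1,\dots,v_{n-1}$ successively. Writing $H_k=\operatorname{span}(v_0,\dots,v_k)$, take $v_k\notin H_{k-1}$ so as to maximize

$$e_k=\dim\mathcal VH_k-\dim\mathcal VH_{k-1}.$$

The integers $e_k$ do not increase, since $v_{k+1}$ was available at step $k$ and would have contributed at least $e_{k+1}$ there. Their sum is at most $sn$, so $0\le e_k\le2s$ for $k\ge n/2$. There are $\lfloor n/2\rfloor\ge(2s+1)n_0$ such indices. Hence, for some $k$,

$$e_{k+1}=\dots=e_{k+n_0}=r\le2s.$$

Let $\pi$ be the quotient map from $\mathbf R^M$ to $\mathbf R^M/\mathcal VH_k$. By the maximality of $e_{k+1}$, we have $\dim\pi\mathcal Vv\le r$ for every vector $v$. The $n_0$ subspaces $\pi\mathcal Vv_{k+i}$ span a space of dimension $n_0r$, so their sum is direct.

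Put $\bar v=v_{k+1}+\dots+v_{k+n_0}$ and $\mathcal V_0=\{V\in\mathcal V\mid\pi V\bar v=0\}$. Then $\mathcal V_0$ has codimension at most $r$ in $\mathcal V$. Since the sum above is direct,

$$Vv_{k+i}\in\mathcal VH_k\quad\text{for all }V\in\mathcal V_0,\ i=1,\dots,n_0. \tag{6}$$

Choose $V^1,\dots,V^{2s}\in\mathcal V$ and vectors $g_{x,j}\in\mathbf R^{2s}$ such that $V_{x,j}-\sum_a(g_{x,j})_aV^a\in\mathcal V_0$ for all $x,j$.

$4^0$. Let $Y$ be the matrix with columns $v_{k+1},\dots,v_{k+n_0}$. Choose $\Pi\in\mathbf R^{n_0\times n}$ which vanishes on $H_k$ and satisfies $\Pi Y=I$.

The data $F_i=\Pi^TF_i'\Pi$ belong to $\mathcal R_n(\kappa\mathcal D)$, so $(F,W)\in\mathcal Z_+$ for some $W$. They annihilate $v_0$, so (5) applies. Evaluating (5) on vectors of $H_k$ shows that $W^{1/2}$ vanishes on $\mathcal VH_k$. By (6),

$$W^{1/2}V_{x,j}Y=\sum_a(g_{x,j})_aL_a,\qquad\text{where } L_a=W^{1/2}V^aY.$$

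With $Q(x)=\sum_jg_{x,j}g_{x,j}^T$, we conclude that

$$F'(x)=Y^TF(x)Y=\sum_{a,b}Q_{ab}(x)L_a^TL_b .$$

This is (3), the $a$th row of $K_\alpha$ being the $\alpha$th row of $L_a$. ∎

### 3.2 A test for certificates

Let $x$ be uniform on $\{-1,1\}^l$. A matrix-valued function has a Fourier expansion $f(x)=\sum_S\hat f(S)x^S$, where $x^S=\prod_{i\in S}x_i$. We put

$$T_\eta f=\sum_S\eta^{|S|}\hat f(S)x^S,\qquad |f|_a=\big(\mathbf E\|f(x)\|_F^a\big)^{1/a}.$$

We use the hypercontractive inequalities [16]

$$|T_\eta f|_a\le|f|_2\quad\big(a\ge2,\ 0\le\eta\le(a-1)^{-1/2}\big),\qquad |f|_4\le3^{(\deg f)/2}|f|_2. \tag{7}$$

They pass from scalar to matrix-valued functions by the triangle inequality in $L^{a/2}$. We also use the following result, stated here for noise parameter $1/2$.

**Lemma 3.1** (Kothari and Lin [13, Lemma 3.3]) *There is an absolute constant $C_0\ge1$ with the following property. For every positive semidefinite function $Q:\{-1,1\}^l\to\mathcal S^r$ and every integer $p\ge2$, there is a matrix-valued function $B$ with $r$ rows such that $T_{1/2}Q=BB^T$ and*

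$$\sum_S|S|^p\|\hat B(S)\|_F^2\le r\,\max_x\|Q(x)\|\,(C_0\,p\ln^2p)^p .$$

Call a symmetric matrix-valued function $\Phi$ *$d$-positive* if $\mathbf E\,v(x)^T\Phi(x)v(x)\ge0$ for every vector polynomial $v$ of degree at most $d$. Call it a *test of degree $d$* if, in addition, its Fourier coefficients are pairwise orthogonal and of norm at most one for the inner product $\operatorname{tr}(AB)$.

**Theorem 3.2** *Let $r\ge4$, and set*

$$p=\lceil4\ln r\rceil,\qquad d=\lceil3^8C_0\,p\ln^2p\rceil,\qquad\varepsilon=\sqrt{p/(8d)}. \tag{8}$$

*Suppose that $F$ has a certificate of order $r$, and that $F(x)\preceq2I$ on $\{-1,1\}^l$. Then every test $\Phi$ of degree $d$, of the same order as $F$, satisfies*

$$\mathbf E\operatorname{tr}\big(F(x)\,T_\varepsilon\Phi(x)\big)\ge-\tfrac12 .$$

**Proof.** $1^0$. Write (3) as $F(x)=\Lambda(Q(x))$, where $\Lambda(X)=\sum_\alpha K_\alpha^TXK_\alpha$. We may assume $F\ne0$.

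We first rescale the certificate, in the spirit of [6]. Restrict $Q$ to the sum of the ranges of the matrices $Q(x)$, which can only lower its order. After a congruence, absorbed into the $K_\alpha$, the identity matrix maximizes the determinant on the convex hull of the $Q(x)$. The first-order optimality condition gives $\operatorname{Tr}Q(x)\le r$. Moreover, $\Lambda(I)$ is a convex combination of the $F(x)$, so $\Lambda(I)\preceq2I$.

Let $n_0$ be the order of $F$, and put $P(x)=n_0^{-1}\sum_\alpha K_\alpha\Phi(x)K_\alpha^T$. This function is $d$-positive, and $\operatorname{Tr}(XP(x))=\operatorname{tr}(\Lambda(X)\Phi(x))$.

If $X$ is symmetric with $\|X\|_F=1$, then $-I\preceq X\preceq I$, whence $\|\Lambda(X)\|\le2$. Bessel's inequality gives

$$\sum_S\big(\operatorname{Tr}X\hat P(S)\big)^2=\sum_S\big(\operatorname{tr}\Lambda(X)\hat\Phi(S)\big)^2\le4 .$$

Summing over an orthonormal basis of the symmetric matrices, we get $|P|_2\le2r$.

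$2^0$. Take $B$ from Lemma 3.1, and let $B_0$ be its part of degree at most $d$. We have $\|B(x)\|_F^2=\operatorname{Tr}T_{1/2}Q(x)\le r$. The lemma and the choice of $d$ give $|B-B_0|_2\le r\,3^{-4p}$.

Consider the remainder

$$R=BB^T-B_0B_0^T=(B-B_0)B^T+B_0(B-B_0)^T.$$

The Cauchy–Schwarz inequality and (7) give, respectively,

$$|R|_1\le2r^{3/2}3^{-4p},\qquad |R|_2\le|B|_4^2+|B_0|_4^2\le2r^{3/2}3^{d}.$$

Let $\theta=p/d\le1/2$, and define $a$ by $1/a=1-\theta/2$. By Hölder's inequality,

$$|R|_a\le|R|_1^{1-\theta}|R|_2^{\theta}\le2r^{3/2}3^{-p}.$$

The exponent conjugate to $a$ is $2/\theta$, and $2\varepsilon=\sqrt{\theta/2}$. Thus $|T_{2\varepsilon}P|_{2/\theta}\le2r$, by (7).

The function $T_{2\varepsilon}P$ is an average of functions obtained from $P$ by changing signs of variables, so it is $d$-positive. Its pairing with $B_0B_0^T$ is therefore nonnegative. It follows that

$$\mathbf E\operatorname{tr}(F\,T_\varepsilon\Phi)=\mathbf E\operatorname{Tr}(BB^T\,T_{2\varepsilon}P)\ge\mathbf E\operatorname{Tr}(R\,T_{2\varepsilon}P)\ge-4r^{5/2}3^{-p}\ge-4r^{-3/2}\ge-\tfrac12 .\qquad∎$$

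## 4 A hard instance

We now construct matrices whose linear combinations all have small norm, but which correlate strongly with a test.

**Theorem 4.1** *There are absolute constants $l_0,C_1$ with the following property. Let $l\ge l_0$ and $d\ge1$ be integers, and put $\Gamma=\exp(C_1\sqrt{\ln l\,\ln\ln l})$. Then there are matrices $U_1,\dots,U_l\in\mathcal S^{n_0}$, with $n_0\le e^{\Gamma d}$, and a test $\Phi$ of degree $d$ with $\hat\Phi(\emptyset)=I$, such that*

$$\Big\|\sum_i\delta_iU_i\Big\|\le\Gamma\sqrt d\,\|\delta\|_2\ \text{ for all }\delta\in\mathbf R^l,\qquad\sum_i\operatorname{tr}\big(U_i\hat\Phi(\{i\})\big)\ge\frac l\Gamma. \tag{9}$$

The $U_i$ will correspond to local solutions of a random system of parity constraints, with compatible local solutions giving commuting matrices. To polynomials of low degree the system appears solvable. The test therefore behaves as though a large fraction of the $U_i$ commuted with each other.

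We need the Gilbert–Varshamov construction in the following form.

> (∗) For $q\ge2$ and $t\ge1$, there is a subspace $\mathcal C\subseteq\mathbf F_2^q$ with $|\mathcal C|\le q^t$ such that every nonzero vector of $\mathcal C^\perp$ has weight greater than $t$.

To see this, take $f$ with $q^{t-1}<2^f\le q^t$. Choose $q$ columns in $\mathbf F_2^f$ successively, each avoiding the at most $q^{t-1}$ sums of fewer than $t$ earlier columns. Let $\mathcal C$ be the row space of the resulting matrix.

For the rest of the construction, $l$ is sufficiently large and

$$q=\lceil100\ln l\rceil,\quad c=\Big\lceil\sqrt{\ln l/\ln\ln l}\,\Big\rceil,\quad w=4dq,\quad\nu=\big\lceil2eqw(4l)^{1/c}\big\rceil. \tag{10}$$

We take $\mathcal C\subseteq\mathbf F_2^q$ from (∗) with $t=3c$, and put $m=\lfloor l/|\mathcal C|\rfloor$. Since $q^{3c}\le l$, we have $m\ge l/(2q^{3c})$.

### 4.1 Random parity constraints

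This subsection adapts the argument of Grigoriev [11] and Schoenebeck [21], with parameters like those used by Tulsiani [22] for the independent set problem.

The *sites* are the pairs $(g,h)$ with $1\le g\le q$ and $1\le h\le\nu$. For $j=1,\dots,m$, choose $t_j\in\{1,\dots,\nu\}^q$ and $b_j\in\mathbf F_2^q$, all independently and uniformly. Constraint $j$ involves the $q$ sites $(g,t_{jg})$. For an assignment $\xi\in\mathbf F_2^{q\nu}$ of bits to the sites, let $\xi^{(j)}\in\mathbf F_2^q$ be its restriction to these $q$ sites. The constraint reads $\xi^{(j)}\in b_j+\mathcal C$.

With probability at least $2/3$,

$$\text{for every }k\le2w,\text{ any }k\text{ constraints involve at least }(q-c)k\text{ sites.} \tag{11}$$

Indeed, reveal the $qk$ sites of $k$ given constraints one at a time. Each repeats an earlier site with conditional probability at most $k/\nu$. The probability of at least $ck$ repetitions is thus at most

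$$\binom{qk}{ck}(k/\nu)^{ck}\le(eqk/\nu)^{ck}\le(4l)^{-k}.$$

There are at most $l^k$ choices of the constraints, and $\sum_{k\ge1}4^{-k}=1/3$.

For $i=(j,a)$ with $1\le j\le m$ and $a\in\mathcal C$, let $z_i(\xi)$ be the indicator of $\xi^{(j)}=b_j+a$. The degree of a real function of $\xi$ refers to its expansion in the characters $(-1)^{A\cdot\xi}$.

**Lemma 4.1** *If (11) holds, there is a linear functional $\mathcal L$ on real functions of $\xi$ such that $\mathcal L(1)=1$, $\mathcal L(f^2)\ge0$ whenever $\deg f\le w/2$, and $\sum_i\mathcal L(z_i)=m$.*

**Proof.** For $y=(y_1,\dots,y_m)\in(\mathcal C^\perp)^m$, define $A(y)\in\mathbf F_2^{q\nu}$ by $A(y)\cdot\xi=\sum_jy_j\cdot\xi^{(j)}$. The *length* of $y$ is its number of nonzero components.

Suppose that the length is $k\le2w$. The nonzero components have total weight at least $3ck$, and each repetition of a site cancels at most two units of weight. By (11),

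$$\operatorname{weight}A(y)\ge3ck-2ck\ge k. \tag{12}$$

Call $A$ *derivable* if $A=A(y)$ for some $y$ of length at most $w$. By (12), this $y$ is unique. Define

$$\mathcal L\big((-1)^{A\cdot\xi}\big)=(-1)^{\sum_jy_j\cdot b_j}$$

for derivable $A$, and let $\mathcal L$ vanish on the other characters. Then $\mathcal L(1)=1$.

For vectors of weight at most $w/2$, write $A\sim A'$ if $A+A'$ is derivable. Suppose that $y$ derives $A+A'$ and $y'$ derives $A'+A''$. Then $A(y+y')=A+A''$ has weight at most $w$, so $y+y'$ has length at most $w$ by (12). Thus $\sim$ is an equivalence relation, and the corresponding signs multiply. The matrix with entries $\mathcal L((-1)^{(A+A')\cdot\xi})$ is therefore block diagonal, each block having the form $uu^T$ for a vector $u$ of signs. This proves positivity.

Finally, $\sum_{a\in\mathcal C}z_{(j,a)}$ is the average of $(-1)^{y\cdot(\xi^{(j)}+b_j)}$ over $y\in\mathcal C^\perp$, and $\mathcal L$ equals one on each of these functions. ∎

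### 4.2 Random tensor products

Let

$$\sigma^0=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\sigma^1=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

For $t\in\{1,\dots,\nu\}^q$ and $b\in\mathbf F_2^q$, let $\sigma(t,b)$ be the tensor product over all sites which has the factor $\sigma^{b_g}$ at site $(g,t_g)$, $g=1,\dots,q$, and the $2\times2$ identity elsewhere. It is symmetric, has order $n_1=2^{q\nu}$, and its square is $I$.

Estimates related to the next two lemmas appear in [2] and [15], respectively.

**Lemma 4.2** *If $\Omega\succeq0$ has trace one and $(t,b)$ is uniformly distributed, then $\mathbf E\big(\operatorname{Tr}\Omega\,\sigma(t,b)\big)^2\le l^{-6}$.*

**Proof.** Let $\sigma^\beta_{g,h}$ act as $\sigma^\beta$ at site $(g,h)$ and as the identity elsewhere. The expectation equals $\operatorname{Tr}[(\Omega\otimes\Omega)M_1\cdots M_q]$, where

$$M_g=\frac1{2\nu}\sum_{h=1}^\nu\sum_{\beta=0}^1\sigma_{g,h}^\beta\otimes\sigma_{g,h}^\beta .$$

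The $2q\nu$ matrices $\sigma_{g,h}^\beta\otimes\sigma_{g,h}^\beta$ commute. A joint orthonormal eigenbasis consists of the vectors $n_1^{-1/2}\operatorname{vec}O$, where $O$ is a tensor product of factors $I,\sigma^0,\sigma^1,\sigma^0\sigma^1$. Each of the $n_1^2$ patterns of eigenvalues $\pm1$ occurs exactly once.

In this basis, the diagonal entries of $\Omega\otimes\Omega$ are nonnegative, have sum one, and equal $n_1^{-1}\operatorname{Tr}(O^T\Omega O\Omega)\le n_1^{-1}$. They define a distribution on sign patterns whose density with respect to the uniform distribution is at most $n_1$.

Let $\zeta$ be the mean of $2\nu$ independent uniform signs. Comparison with Gaussian moments and Stirling's formula give

$$\mathbf E\zeta^{2\nu}\le(2\nu-1)!!\,(2\nu)^{-\nu}\le\sqrt2\,e^{-\nu}.$$

By Jensen's inequality, the expectation in the lemma is at most

$$\big[n_1(\mathbf E\zeta^{2\nu})^q\big]^{1/(2\nu)}\le\big(2^{1/(2\nu)}\cdot2/e\big)^{q/2}\le(7/8)^{q/2}\le e^{-q/16}\le l^{-6}.\qquad∎$$

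**Lemma 4.3** *Let $\sigma_1,\dots,\sigma_m$ be independent copies of $\sigma(t,b)$, with $(t,b)$ uniform. With probability at least $1-6l^{-2}$, every unit vector $\psi$ satisfies*

$$\sum_j(\psi^T\sigma_j\psi)^2\le10\,q\nu\ln l .$$

The proof uses matrix multiplicative weights, as in the learning of quantum states [1].

**Proof.** $1^0$. Fix an integer $1\le k\le m/2$, and put $\eta=\sqrt{q\nu/k}$. For a set $J$ of fewer than $k$ indices, equipped with signs, let

$$H=\sum_{j\in J}\pm\sigma_j,\qquad\Omega=e^{\eta H}/\operatorname{Tr}e^{\eta H}.$$

Call $j\notin J$ *bad* if $|\operatorname{Tr}\Omega\sigma_j|>1/l$. Given the matrices indexed by $J$, these events are independent. Each has probability at most $l^{-4}$, by Lemma 4.2 and Markov's inequality. So the probability of $k$ or more bad indices is at most $l^{-3k}$.

There are at most $(3l)^k$ signed sets $J$, and $\sum_{k\ge1}(3l^{-2})^k\le6l^{-2}$. With the stated probability, there are therefore fewer than $k$ bad indices for every choice of $k$, $J$ and signs. Assume this from now on.

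$2^0$. Given $\psi$, arrange the numbers $|\psi^T\sigma_j\psi|$ as $\theta_1\ge\theta_2\ge\cdots$. Fix $k\le m/2$. Starting from $J=\emptyset$, repeat the following $k$ times. Among the indices of the $2k$ largest numbers, pick one which is neither in $J$ nor bad, and add it to $J$ with the sign of $\psi^T\sigma_j\psi$. Such an index exists by $1^0$.

Since $e^{\pm\eta\sigma_j}=I\cosh\eta\pm\sigma_j\sinh\eta$, the Golden–Thompson inequality shows that each step multiplies $\operatorname{Tr}e^{\eta H}$ by at most

$$\cosh\eta+l^{-1}\sinh\eta\le\exp(\eta^2/2+\eta/l).$$

At the end, $\psi^TH\psi\ge k\theta_{2k}$. Hence

$$\eta k\theta_{2k}\le\ln\operatorname{Tr}e^{\eta H}\le q\nu+k\eta^2/2+k\eta/l .$$

Thus $\theta_{2k}\le\frac32\eta+1/l\le2\eta$, that is, $\theta_{2k}^2\le4q\nu/k$. Summing over $k$, we find

$$\sum_j\theta_j^2\le1+8q\nu(1+\ln l)\le10\,q\nu\ln l.\qquad∎$$

### 4.3 Proof of Theorem 4.1

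$1^0$. *The matrices.* For $i=(j,a)$, put $\sigma_i=\sigma(t_j,b_j+a)$. For each fixed $a\in\mathcal C$, these $m$ matrices satisfy the hypothesis of Lemma 4.3. Since $1/3+6|\mathcal C|l^{-2}<1$, we can fix the $t_j$ and $b_j$ so that (11) holds and the conclusion of Lemma 4.3 holds for every $a$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_i\delta_i\sigma_i\Big\|\le\sqrt{10\,q\nu|\mathcal C|\ln l}\ \|\delta\|_2\quad\text{for all }\delta. \tag{13}$$

Number the pairs $(j,a)$ from $1$ to $m|\mathcal C|\le l$. Take $\mathcal C'\subseteq\mathbf F_2^l$ from (∗) with $t=4d$, and let $\Theta_i$ be the diagonal matrix with entries $(-1)^{u_i}$, $u\in\mathcal C'$. Set

$$U_i=\sigma_i\otimes\Theta_i\quad\text{for } i\le m|\mathcal C|.$$

For the remaining indices, set $U_i=0$ and $z_i=0$. The bound (13) holds for the $U_i$ as well, since it applies to each diagonal block. Their order is $n_0\le2^{q\nu}l^{4d}$.

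$2^0$. *The test.* Write $z_S=\prod_{i\in S}z_i$. If $z_S$ is not identically zero, then any two matrices $\sigma_i$, $i\in S$, have equal factors at the sites common to their constraints. Hence the $U_i$, $i\in S$, commute, and their product $U_S$ is symmetric with $U_S^2=I$. If $z_S$ is identically zero, put $U_S=0$. Define

$$\Phi(x)=\sum_{|S|\le2d}\mathcal L(z_S)\,U_S\,x^S .$$

For $|S|\le2d$, the functions $z_S$ and $1-z_S$ have degree at most $w/2$ and equal their own squares. Thus $0\le\mathcal L(z_S)\le1$, and every Fourier coefficient of $\Phi$ has norm at most one. For distinct sets $S,S'$ of size at most $2d$, the indicator vector of $S\triangle S'$ is not in $(\mathcal C')^\perp$. The product of the $\Theta_i$ over $S\triangle S'$ then has trace zero, so $\operatorname{tr}(U_SU_{S'})=0$.

To prove $d$-positivity, put

$$Y_i(\xi,x)=z_i(\xi)\,U_i+(1-z_i(\xi))\,x_iI .$$

For fixed $\xi$ and $x$, these are commuting symmetric matrices whose squares are $I$. Their products $Y_S=\prod_{i\in S}Y_i$ satisfy $Y_S^TY_{S'}=Y_{S\triangle S'}$. Averaging over $x$ gives $\mathbf E\,Y_S=z_SU_S$. For a vector polynomial $v$ of degree at most $d$, it follows that

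$$\mathbf E\,v^T\Phi v=\sum_{S,S'}\hat v(S)^T\hat\Phi(S\triangle S')\hat v(S')=\mathbf E\,\mathcal L\Big(\Big\|\sum_SY_S\,\hat v(S)\Big\|_2^2\Big).$$

The vector inside the norm has degree at most $dq\le w/2$ in $\xi$, so the right-hand side is nonnegative. Hence $\Phi$ is a test of degree $d$. By Lemma 4.1,

$$\hat\Phi(\emptyset)=I,\qquad\sum_i\operatorname{tr}\big(U_i\hat\Phi(\{i\})\big)=\sum_i\mathcal L(z_i)=m\ge\frac{l}{2q^{3c}}.$$

$3^0$. *The constants.* By (10), $\nu=O(dq^2l^{1/c})$. Both $l^{1/c}$ and $q^{3c}$ are $\exp\big(O(\sqrt{\ln l\,\ln\ln l})\big)$. For a sufficiently large absolute constant $C_1$, we obtain (9) and $\ln n_0\le\Gamma d$. ∎

### 4.4 Proof of Theorem 2.1

Since $\lambda(\mathcal A)\ge1$, by taking $C$ large we may assume that $l\ge l_0$ and $s\le2^l$. Define $p,d,\varepsilon$ by (8) with $r=2s$. Then

$$d=O(\ln s\,\ln^2l),\qquad1/\varepsilon=O(\ln l).$$

Take $U_i$, $\Phi$ and $n_0$ from Theorem 4.1. Let $m\ge l/\Gamma$ be the value of the second sum in (9), and set

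$$F(\delta)=I-\frac2{\varepsilon m}\sum_i\delta_iU_i,\qquad\kappa=\frac{\varepsilon}{2\Gamma^2}\sqrt{\frac ld}.$$

For a sufficiently large absolute constant $C$, we have

$$\kappa\ge\frac1{\omega(l)}\sqrt{\frac l{\ln s}},\qquad(4s+2)n_0\le(4s+2)e^{\Gamma d}\le s^{\omega(l)}\le n .$$

By (2) and (9), $\|F(\delta)-I\|\le1$ on $\kappa\mathcal D$. In particular, $F\in\mathcal R_{n_0}(\kappa\mathcal D)$.

Suppose that $\lambda(\mathcal A)<\kappa$. Then $\mathcal R_n(\kappa\mathcal D)\subseteq\mathcal X(\mathcal A)$, so $F$ has a certificate of order $2s$ by Theorem 3.1. Also $\kappa>1$, so $F(x)\preceq2I$ on $\{-1,1\}^l$. However,

$$\mathbf E\operatorname{tr}(F\,T_\varepsilon\Phi)=1-\frac2{\varepsilon m}\cdot\varepsilon m=-1,$$

which contradicts Theorem 3.2. Thus $\lambda(\mathcal A)\ge\kappa$. ∎

## 5 Special cases

### 5.1 Matrix bounds and Lagrange relaxations

The approximation of [4, Theorem 2.1] has size $(l+N+1)n$, and its level is at most $\sqrt l$ by [4, Theorem 2.2]. Our Theorem 2.1 shows that the exponent $1/2$ is optimal, for large $n$, among all approximations of size $n\exp(l^{o(1)})$. This includes Lagrange relaxations with any additional multipliers, as long as the size stays in that range.

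More generally, fix $0<\alpha\le1/2$. Approximations of size $sn$ can guarantee level $O(l^{1/2-\alpha})$ for all $n$ only if

$$s\ge\exp\big(l^{2\alpha-o(1)}\big).$$

For the box, a bounded level thus requires $s\ge\exp(l^{1-o(1)})$, while enumerating the vertices is exact with $s=2^l$. The same lower bound holds for a single Euclidean ball, although linear and convex quadratic constraints have small exact counterparts under that uncertainty [4, section 4].

### 5.2 Sums of squares

The relaxation of degree $t\ge1$ in the hierarchy of Scherer and Hol [20] requires

$$F(\delta)=S_0(\delta)+\sum_{k=1}^N\big(l_k-\|\delta^k\|_2^2\big)S_k(\delta),$$

where each $S_k$ is a sum of squares of matrix polynomials of degree at most $t$. Its size is at most $(N+1)\binom{l+t}t\,n$. For sufficiently large $n$, its level is therefore at least $l^{-o(1)}\sqrt{l/t}$.

### 5.3 A link with the Lovász number

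For symmetric matrices $U_i$ with $U_i^2=I$ which pairwise commute or anticommute, the quantity $\max_{\|\psi\|_2=1}\sum_i(\psi^TU_i\psi)^2$ is bounded by the Lovász number of the anticommutation graph; see [23].

Consider the nonzero matrices of section 4.3 with $d=1$. By (9), the quantity in question is at most $\Gamma^2$. The matrix of values of $\mathcal L$ on products of two of the functions $1,z_1,z_2,\dots$ is feasible for the Lovász program, and has value at least $l/\Gamma$. The Lovász bound can thus be off by a factor $l^{1-o(1)}$ for a family of at most $l$ matrices.

## 6 Concluding Remarks

For affine perturbations and large matrices, we have shown that the best level of conservativeness at size $sn$ is $\sqrt{l/\ln s}$ up to a factor $l^{o(1)}$, throughout the range $8(l+1)\le s\le2^l$. The answer does not depend on the block structure, and scenarios attain it.

The lower bound requires $n\ge s^{\omega(l)}$, so it says nothing about approximations whose size is, for instance, quadratic in $n$. Some lower bound on $n$ is necessary, in view of the estimates of order $\sqrt n$ for the ball and the box in [4, 5]. The result also does not apply to approximations designed for a restricted class of data, such as perturbations of low rank.

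Further work could determine how far the condition on $n$ can be weakened, and whether $\omega(l)$ can be replaced by a power of $\ln l$.
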